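\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{Least Squares Twice: Exact Oracle Inequalities for Binary Compressive Sampling with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal from $m$ binary Gaussian measurements with unknown covariance, unknown noise level $\sigma$ and unknown flip probability $1-q$. The prior is an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$, and it represents the signal only up to an arbitrary relative error $\rho$. We show that two successive nonlinear least squares fits give squared error at most
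\[
\rho^2+C(\sigma+\sigma^2+\rho+\alpha)\alpha,\qquad \alpha\approx\frac{k\log(Lrm/k)}{(2q-1)^2m}.
\]
The representation error has coefficient one, and the ambient dimension does not appear. Without additive noise the error is at most $\rho+C\alpha$, so the best accuracy offered by the generator is approached at the rate $1/m$, up to the logarithm, however poorly the generator fits. In high ambient dimension we prove a matching lower bound, logarithm included. We also prove that decoders confined to the range of the generator can lose $\sqrt{\rho k/m}$ in the same situation.
\end{abstract}

\section{Introduction}
In 1-bit compressed sensing (1-bit CS) only the sign of each linear measurement is recorded \cite{BB}. Recovery from few such bits needs a prior, and a trained generator $G:\R^k\to\R^n$ with $k\ll n$ is an effective one \cite{Bora}. Real signals, however, do not lie in the range of $G$. Their distance to it does not decrease with the number of measurements, so it eventually dominates the error. A guarantee that multiplies this distance by a large factor then says little. We determine how fast a decoder can approach the representation error itself.

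\subsection{Related work}
Our starting point is the main theorem of Jiao, Li, Liu, Lu and Yang \cite[Theorem 2.2]{Jiao}. It concerns the model \eqref{model} below and an $L$-Lipschitz generator with values in the unit sphere. If a certain multiple $cx^*$ of the signal is within $\tau$ of the range, then the minimizer $\hat x_{\rm ls}$ of $\|y-Ax\|$ over the range satisfies
\begin{equation}\label{source}
\|\hat x_{\rm ls}-cx^*\|\le \mathcal O\Big(\sqrt{\tfrac km\log\tfrac{rLn}{k\gamma}}\Big)+\mathcal O\Big(\frac{\tau n}{m}\Big),
\quad \gamma=\max\Big\{\tau,\tfrac km\log\tfrac{Lrn}{k}+\sqrt{\tfrac{\log n}{m}}\Big\},
\end{equation}
with constants depending on the covariance.

For signals in the range, Liu and Scarlett \cite{LS} obtained the rate $\tilde{\mathcal O}(\sqrt{k/m})$ for general links, and Chen, Scarlett, Ng and Liu \cite{CSNL} developed a general uniform version. Liu and Han \cite{LH} analyzed nonlinear least squares for known monotone links. In the absence of noise, flips and representation error, Liu, Gomes, Tiwari and Scarlett \cite{LGTS} showed that $\mathcal O(\frac k\delta\log\frac{Lr}{\delta^2})$ measurements give accuracy $\delta$. They also showed that any matrix needs $\Omega(k\log(Lr)+k/\delta)$ rows. Ma, Wu and Liu \cite{MWL} recently treated posterior sampling with a slightly mismatched prior; their error contains a multiple of the mismatch.

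The closest result on fast rates under model error is due to Chen and Maleki \cite{CM}. For noiseless measurements and a $k$-sparse prior, their efficient decoder has error $\tilde{\mathcal O}(k/m)$ plus an unspecified multiple of the best $k$-term approximation error. They note that leading constant one is outside the scope of their work. The dependence of directional error on a small noise level is known for well-specified binary regression without structure \cite{KvdG,HM}.

Our two-step scheme is modeled on Audibert's star algorithm \cite{Aud}, and its analysis on the geometric inequality of Liang, Rakhlin and Sridharan \cite{LRS}. That selecting one candidate is slower than combining candidates is familiar in aggregation \cite{JRT} and in linear sparse recovery \cite{PW}. The star algorithm averages regression functions and controls prediction risk. Here such an average no longer corresponds to a signal, so we combine the signals instead. The convexity that is lost is replaced by a classical property of probit models: they remain probit models when Gaussian regressors are omitted \cite{YG}. Our lower bounds borrow two known devices, a generator that passes through a large packing \cite{LSlow,KKP} and a random signal tail that acts as noise \cite{PW}.

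\subsection{Notation and Setup}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma=(x^T\Sigma x)^{1/2}$, $\mathcal B_2^k(r)$ for the ball of radius $r$, $\mathcal S^{n-1}$ for the unit sphere ($n\ge2$), and $\Phi$ for the standard normal distribution function. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

As in \cite{Jiao}, we observe $A$ and
\begin{equation}\label{model}
y=\eta\odot\sign(Ax^*+\epsilon),\qquad \|x^*\|_\Sigma=1 .
\end{equation}
The rows $a_1,\dots,a_m$ of $A$ are $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, $\epsilon_i\sim\mathcal N(0,\sigma^2)$, and $\Pp[\eta_i=1]=1-\Pp[\eta_i=-1]=q\ne\frac12$. All these variables are independent, and $\Sigma,\sigma,q$ are unknown. Replacing $(x^*,q)$ by $(-x^*,1-q)$ does not change the law of the data, so we take $q>\frac12$ and put
\[
\lambda=2q-1,\qquad c=\lambda\sqrt{\frac{2}{\pi(1+\sigma^2)}} .
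\]
Then $\E[y_ia_i]=c\Sigma x^*$.

The error of an estimate $x$ is
\[
\err(x)=\min_{t\ge0}\|tx-x^*\|_\Sigma .
\]
This is the sine of the $\Sigma$-angle between $x$ and $x^*$ if that angle is acute, and $1$ otherwise. For a subspace $V$ let $\rho(V)=\min_{v\in V}\|v-x^*\|_\Sigma$, and let $\rho(x)=\rho(\R x)$. The \emph{representation error} of $G$ is
\[
\rho_G=\min_{z\in\mathcal B_2^k(r)}\rho(G(z))\in[0,1].
\]
We make no assumption on it. Our rates are expressed through
\[
\Delta(\rho,\alpha)=\sqrt{(\sigma+\sigma^2+\rho+\alpha)\,\alpha},\qquad
H=k\log\Big(e+\frac{\Lambda c^2m}{k}\Big),\qquad
\Lambda=Lr\sqrt{\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)}} .
\]

\subsection{Contributions}
Let $\alpha=(H+\log(4m))/(\lambda^2m)$.
\begin{itemize}
\item[(1)] We give a decoder that uses none of $\Sigma,\sigma,q,L,\rho_G$ and satisfies $\err(\hat x)^2\le\rho_G^2+C\Delta^2(\rho_G,\alpha)$ with high probability (Theorem \ref{main}). Compared with \eqref{source}, the factor $n/m$ becomes $1$ in the $\Sigma$-norm and $n$ leaves the logarithm (Corollary \ref{cor}). For $\sigma=0$ the excess directional error is of order $\alpha$ rather than $\sqrt\alpha$.
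\item[(2)] In high ambient dimension, no decoder can improve the remainder $\Delta^2$ by more than an absolute constant, provided $c\ge e^{-H}$ (Theorem \ref{lower}(a)).
\item[(3)] For decoders that return a multiple of some $G(z)$, such as $\hat x_{\rm ls}$, the optimal error is the larger quantity $\rho_G+\Theta(\Delta)$, up to the argument of the logarithm (Proposition \ref{proper} and Theorem \ref{lower}(b)).
\end{itemize}
Section 2 defines the decoder and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

\section{Analysis of the Two-Step Least Squares Decoder}
Let $\psi_s(t)=2\Phi(t/s)-1$ for $s>0$ and $\psi_0=\sign$. Thus $\psi_s(t)=\E\sign(t+s\zeta)$ with $\zeta\sim\mathcal N(0,1)$. For a nonzero subspace $V\subseteq\R^n$ put
\[
\F(V)=\big\{a\mapsto \ell\,\psi_s(a^Tw):\ \ell\in[0,1],\ s\ge0,\ w\in V\setminus\{0\}\big\},\qquad
R_m(f)=\frac1m\sum_{i=1}^m(y_i-f(a_i))^2 .
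\]
A \emph{dictionary} is a finite or countable family of nonzero vectors $x_j\in\R^n$ with weights $\kappa_j$ such that $\sum_je^{-\kappa_j}\le1$. Write $V_{jj'}=\operatorname{span}\{x_j,x_{j'}\}$. With an absolute constant $K$ fixed below, the decoder solves
\begin{align}
(j_1,f_1)&:\quad\text{minimize } R_m(f)+K\kappa_j/m\ \text{ over $j$ and } f\in\F(V_{jj}),\label{step1}\\
(j_2,f_2)&:\quad\text{minimize } R_m(f)+K\kappa_j/m\ \text{ over $j$ and } f\in\F(V_{j_1j}).\label{step2}
\end{align}
In each step any pair within $1/m$ of the infimum is acceptable. The output $\hat x$ is the vector $w$ of $f_2$, a linear combination of two dictionary elements. For $N$ vectors with equal weights $\log N$, the penalty has no effect and both steps are plain least squares.

\begin{theorem}\label{dict}
Assume model \eqref{model}, fix a dictionary, and let $u\ge\log(4m)$. With probability at least $1-e^{-u}$, the decoder \eqref{step1}--\eqref{step2} satisfies, for every $j$,
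\[
\err(\hat x)^2\le\rho(x_j)^2+C\,\Delta^2\Big(\rho(x_j),\frac{\kappa_j+u}{\lambda^2m}\Big).
\]
\end{theorem}

The proof uses three lemmas. Replacing each $a_i$ by $\Sigma^{-1/2}a_i$ and each signal $x$ by $\Sigma^{1/2}x$ preserves all products $a_i^Tx$. We may therefore assume $\Sigma=I$ until Theorem \ref{dict} is proved. Let $(a,Y)$ be an independent copy of $(a_1,y_1)$, and set
\[
R(f)=\E(Y-f(a))^2,\qquad \|f\|_P^2=\E f(a)^2,\qquad \Psi(\rho)=\arccos\frac{1-\rho^2}{1+\sigma^2}\in\Big[0,\frac\pi2\Big].
\]
We use Sheppard's formula: $\E[\sign X\sign X']=\frac2\pi\arcsin\theta$ for centered jointly Gaussian $X,X'$ with correlation $\theta$.

The first lemma says that the model is correctly specified on every subspace, even one far from $x^*$.

\begin{lemma}\label{pyth}
For every nonzero subspace $V$ there is $f_V\in\F(V)$ such that
\[
R(f)=R(f_V)+\|f-f_V\|_P^2\quad\text{for all } f\in\F(V),\qquad
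R(f_V)=1-\lambda^2+\frac{2\lambda^2}{\pi}\Psi(\rho(V)).
\]
\end{lemma}
\begin{proof}
Let $P_V$ be the orthogonal projection onto $V$, $p=P_Vx^*$ and $s^2=\sigma^2+\rho(V)^2$. The sum of $a^T(x^*-p)$ and the additive noise is $\mathcal N(0,s^2)$ and independent of $P_Va$. Hence
\[
f_V(a):=\E[Y\mid P_Va]=\lambda\psi_s(a^Tp).
\]
This function belongs to $\F(V)$; if $p=0$ it is the zero function. Every $f\in\F(V)$ depends only on $P_Va$, which gives the first identity.

Next, $R(f_V)=1-\|f_V\|_P^2$. With independent standard normal $\zeta,\zeta'$,
\[
\|f_V\|_P^2=\lambda^2\,\E\big[\sign(a^Tp+s\zeta)\sign(a^Tp+s\zeta')\big]=\frac{2\lambda^2}{\pi}\arcsin\frac{1-\rho(V)^2}{1+\sigma^2}.\qedhere
\]
\end{proof}

The second lemma passes from risk to error without changing the leading constant.

\begin{lemma}\label{convert}
Let $f(a)=\ell\psi_s(a^Tw)$ belong to $\F(\R^n)$. If $R(f)\le R(f_V)+\lambda^2\beta$ for some $V$ and $\beta>0$, then $\err(w)^2\le\rho(V)^2+C\Delta^2(\rho(V),\beta)$.
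\end{lemma}
\begin{proof}
Put $d=\err(w)$ and $\rho=\rho(V)$. We claim that
\[
R(f)\ge1-\lambda^2+\frac{2\lambda^2}{\pi}\Psi(d).
\]
If $w^Tx^*>0$, this is Lemma \ref{pyth} for the line $\R w$. Otherwise $d=1$ and the right side equals $1$. Sheppard's formula then gives $\E[Yf(a)]\le0$, so $R(f)\ge1$.

The claim yields $\Psi(d)\le\Psi(\rho)+\pi\beta/2$. We may assume $d>\rho$ and $\beta\le1$, since otherwise the conclusion is trivial. Let $\nu=\sigma+\sigma^2+\rho$. Then
\begin{equation}\label{S}
S:=(1+\sigma^2)\sin\Psi(\rho)=\sqrt{(\sigma^2+\rho^2)(2+\sigma^2-\rho^2)}\in[\nu/3,\,3\nu].
\end{equation}
Using $\cos t-\cos(t+h)\le h\sin t+h^2/2$ and $\sigma^2\beta^2\le\nu\beta$, we get
\[
d^2-\rho^2=(1+\sigma^2)\big(\cos\Psi(\rho)-\cos\Psi(d)\big)\le\frac\pi2S\beta+\frac{\pi^2}{8}(1+\sigma^2)\beta^2\le C(\nu+\beta)\beta.\qedhere
\]
\end{proof}

The third lemma controls $Z=R_m-R$ on a plane.

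\begin{lemma}\label{dev}
Fix $V$ with $\dim V\le2$, a measurable $h:\R^n\to[-1,1]$, and $t\ge\log(4m)$. With probability at least $1-\frac12e^{-t}$,
\[
|Z(f)-Z(h)|\le C_0\Big(\|f-h\|_P\sqrt{t/m}+t/m\Big)\qquad\text{for all } f\in\F(V).
\]
\end{lemma}
\begin{proof}
Enlarging $V$ if needed, assume $\dim V=2$. Rescale $\theta=(w,s)$ to be a unit vector of $V\times\R$. Then $f(a)=\ell\,\E_\zeta\sign\langle\xi,\theta\rangle$, where $\xi=(P_Va,\zeta)$ is standard Gaussian in dimension three.

Take $1/m$-nets of the admissible values of $\theta$ and of $\ell$, of sizes at most $(3m)^3$ and $m$. They define at most $27m^4$ functions $f'$ with parameters $(\theta',\ell')$. If $\|\theta-\theta'\|\le1/m$ and $|\ell-\ell'|\le1/m$, then
\[
|f(a)-f'(a)|\le F_{f'}(a):=\frac1m+2\,\Pp_\zeta\big[|\langle\xi,\theta'\rangle|\le\|\xi\|/m\big]\le3 .
\]
In dimension three, $\langle\xi,\theta'\rangle/\|\xi\|$ is uniform on $[-1,1]$. So $\E F_{f'}=3/m$ and $\E F_{f'}^2\le9/m$.

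By Bernstein's inequality, the average of $m$ independent copies of a variable $|X|\le4$ is within $C(\sqrt{t\,\E X^2/m}+t/m)$ of $\E X$, except with probability $2e^{-5t}$. For each $f'$ apply this to $F_{f'}$ and to $(Y-f')^2-(Y-h)^2$. The latter has second moment at most $16\|f'-h\|_P^2$. The total failure probability is at most $108m^4e^{-5t}\le\frac12e^{-t}$. On the remaining event,
\begin{align*}
|Z(f)-Z(f')|&\le\frac4m\sum_iF_{f'}(a_i)+4\,\E F_{f'}\le Ct/m,\\
|Z(f')-Z(h)|&\le C\big(\|f'-h\|_P\sqrt{t/m}+t/m\big).
\end{align*}
It remains to use $\|f'-h\|_P\le\|f-h\|_P+3/\sqrt m$ and $t\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dict}]
For every triple $(j,j',j'')$ apply Lemma \ref{dev} with $V=V_{jj'}$ and $t=u+\kappa_j+\kappa_{j'}+\kappa_{j''}$, once with $h=f_{V_{jj'}}$ and once with $h=f_{V_{j''j''}}$. Since $\sum_je^{-\kappa_j}\le1$, all these bounds hold together with probability at least $1-e^{-u}$. We work on this event.

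Fix an index $j_0$, and define
\[
f_0=f_{V_{j_0j_0}},\quad g=f_{V_{j_1j_2}},\quad g'=f_{V_{j_1j_0}},\quad
b_i=\frac{K\kappa_{j_i}}m,\quad E=\frac{u+\kappa_{j_0}+\kappa_{j_1}+\kappa_{j_2}}m\ge\frac1m .
\]
Let $V$ be $V_{j_1j_2}$ or $V_{j_1j_0}$, and let $f\in\F(V)$. Lemmas \ref{pyth} and \ref{dev} give
\[
\|f-f_V\|_P^2\le R_m(f)-R_m(f_V)+C_0\big(\|f-f_V\|_P\sqrt E+E\big),
\]
and hence, with $C_1=C_0+C_0^2/2$,
\begin{equation}\label{emp}
\tfrac12\|f-f_V\|_P^2\le R_m(f)-R_m(f_V)+C_1E .
\end{equation}
The pair $(j_0,f_0)$ is feasible in \eqref{step1}. The pairs $(j_2,g)$ and $(j_0,g')$ are feasible in \eqref{step2}. Therefore
\begin{gather*}
R_m(f_1)\le R_m(f_0)+b_0-b_1+E,\\
R_m(g)\ge R_m(f_2)-E,\qquad R_m(g')\ge R_m(f_2)+b_2-b_0-E .
\end{gather*}
Put $D=R_m(f_0)-R_m(f_2)$ and $C_2=C_1+2$. Since $f_1,f_2\in\F(V_{j_1j_2})$ and $f_0,f_1\in\F(V_{j_1j_0})$, four applications of \eqref{emp} give
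\begin{align*}
\tfrac12\|f_2-g\|_P^2&\le C_2E,\\
\tfrac12\|g-f_1\|_P^2&\le D+b_0-b_1+C_2E,\\
\tfrac12\|f_1-g'\|_P^2&\le D+2b_0-b_1-b_2+C_2E,\\
\tfrac12\|g'-f_0\|_P^2&\le D+b_0-b_2+C_2E .
\end{align*}
These four differences add up to $f_2-f_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{chain}
\|f_2-f_0\|_P^2\le24D+16(2b_0-b_1-b_2)+32C_2E .
\end{equation}
So if $f_2$ is far from $f_0$, it fits the data correspondingly better, and this gain absorbs the random fluctuation. Indeed, Lemma \ref{dev} with $h=f_0$, followed by \eqref{chain}, gives
\begin{align*}
R(f_2)-R(f_0)&\le-D+C_0\big(\|f_2-f_0\|_P\sqrt E+E\big)\\
&\le-D+\tfrac1{24}\|f_2-f_0\|_P^2+(6C_0^2+C_0)E\\
&\le\tfrac23(2b_0-b_1-b_2)+C_3E,
\end{align*}
where $C_3=\frac43C_2+6C_0^2+C_0$ does not depend on $K$. We fix $K=\frac32C_3$. Then $\kappa_{j_1}$ and $\kappa_{j_2}$ cancel, and
\[
R(f_2)\le R(f_0)+C_3(3\kappa_{j_0}+u)/m .
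\]
Lemma \ref{convert} with $V=\R x_{j_0}$ completes the proof.
\end{proof}

We now return to general $\Sigma$ and to generators. For each $l\ge1$ let $N_l$ be a $2^{-l}r$-net of $\mathcal B_2^k(r)$ with $|N_l|\le(1+2^{l+1})^k\le8^{lk}$, which exists by the usual volume argument. The \emph{dictionary of $G$} consists of the vectors $G(z)$, indexed by pairs $(l,z)$ with $z\in N_l$, with weights $3lk$. These weights are admissible because $\sum_{l\ge1}(8/e^3)^{lk}<1$. The penalty is thus proportional to the number of bits in the latent code.

\begin{theorem}\label{main}
Let $G:\mathcal B_2^k(r)\to\mathcal S^{n-1}$ be $L$-Lipschitz, and let $x^*$ be any signal in model \eqref{model}. Let $u\ge\log(4m)$ and $\alpha=(H+u)/(\lambda^2m)$. With probability at least $1-e^{-u}$, the decoder \eqref{step1}--\eqref{step2} with the dictionary of $G$ satisfies
\[
\err(\hat x)^2\le\rho_G^2+C(\sigma+\sigma^2+\rho_G+\alpha)\,\alpha .
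\]
In particular, if $\sigma=0$, then
\[
\err(\hat x)\le\rho_G+C\,\frac{H+u}{(2q-1)^2m}.
\]
\end{theorem}
\begin{proof}
Let $\delta=k/(c^2m)$ and $l=\lceil\log_2(e+\Lambda/\delta)\rceil$. Then $3lk\le9H$ and $\Lambda2^{-l}\le\delta$. Since $H\ge k$, we also have $\delta\le2(1+\sigma^2)\alpha$.

Choose $z$ and $t$ with $\|tG(z)-x^*\|_\Sigma=\rho_G$. The vector $tG(z)$ is a $\Sigma$-orthogonal projection of $x^*$, so $|t|\le\sigma_{\min}(\Sigma)^{-1/2}$. If $z'\in N_l$ is nearest to $z$, then
\[
\rho':=\rho(G(z'))\le\rho_G+|t|\,\|G(z)-G(z')\|_\Sigma\le\rho_G+\delta .
\]
Theorem \ref{dict} gives $\err(\hat x)^2\le\rho'^2+C\Delta^2(\rho',\alpha)$. If $\sigma\le1$, then $\rho'\le\rho_G+4\alpha$. If $\sigma>1$, then $\rho'\le1<\sigma$ and $\rho'^2-\rho_G^2\le2\delta\le8\sigma^2\alpha$. The first claim follows in both cases. For $\sigma=0$, its right side is at most $(\rho_G+C\alpha)^2$ once $C\ge1$.
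\end{proof}

To compare with \eqref{source} in the same terms, we also estimate the scale $c$. Let $(A',y')$ be $m$ further measurements, which amounts to splitting a sample of size $2m$, and put
\[
\tilde x=\frac{\langle y',A'\hat x\rangle}{\|A'\hat x\|^2}\,\hat x .
\]

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose also $u\le m/16$. With probability at least $1-4e^{-u}$,
\[
\|\tilde x-cx^*\|_\Sigma^2\le\min_{z\in\mathcal B_2^k(r),\,t\in\R}\|tG(z)-cx^*\|_\Sigma^2+C\min\{1,\sigma+\rho_G+\alpha\}\frac Hm+C\frac um .
\]
\end{corollary}
\begin{proof}
Condition on $\hat x$. Put $v=\hat x/\|\hat x\|_\Sigma$, $g_i=v^Ta_i'\sim\mathcal N(0,1)$ and $\mu=\E[g_iy_i']=c\,v^T\Sigma x^*$. Then $\tilde x=\hat tv$, where
\[
\hat t-\mu=\frac{m^{-1}\sum_ig_i(y_i'-\mu g_i)}{m^{-1}\sum_ig_i^2}.
\]
The summands in the numerator are centered and have bounded subexponential norm. By Bernstein's inequality, the numerator is at most $C\sqrt{u/m}$ in absolute value, except with probability $2e^{-u}$. The denominator is at least $\frac12$, except with probability $e^{-m/16}$. Since $\mu v$ is the $\Sigma$-orthogonal projection of $cx^*$ onto $\R v$,
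\[
\|\tilde x-cx^*\|_\Sigma^2\le c^2\err(\hat x)^2+Cu/m .
\]
If $\alpha>1$, use $c^2\err(\hat x)^2\le\lambda^2\le(H+u)/m$. If $\alpha\le1$, use Theorem \ref{main} and
\[
c^2\Delta^2(\rho_G,\alpha)=\frac2\pi\cdot\frac{\sigma+\sigma^2+\rho_G+\alpha}{1+\sigma^2}\cdot\frac{H+u}m\le C\min\{1,\sigma+\rho_G+\alpha\}\frac{H+u}m .
\]
Finally, the minimum over $z$ and $t$ in the statement equals $c^2\rho_G^2$.
\end{proof}

Under the hypothesis of \eqref{source}, even the crudest consequence of Corollary \ref{cor} reads
\[
\|\tilde x-cx^*\|\le\sigma_{\min}(\Sigma)^{-1/2}\Big(\sigma_{\max}(\Sigma)^{1/2}\,\tau+C\sqrt{(H+u)/m}\Big).
\]
For well-conditioned $\Sigma$, the rate of \cite{Jiao} therefore persists for $\tau$ up to order $\sqrt{H/m}$, whereas \cite{Jiao} requires $\tau=\mathcal O(\sqrt{mk\log(Ln)}/n)$. The free scale $t$ also matters. For $\Sigma=I$, a generator with values in the sphere always has $\tau\ge1-c>0.2$, while $\rho_G$ can vanish.

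We next record what the first step achieves alone. Let $\hat x_1$ be the vector $w$ of $f_1$.

\begin{proposition}\label{proper}
In the setting of Theorem \ref{main}, run \eqref{step1} on the single net $\{G(z):z\in N_l\}$ with equal weights $\log|N_l|$, where $l=\lceil\log_2(e+\Lambda c^2m/k)\rceil$. With probability at least $1-e^{-u}$,
\[
\err(\hat x_1)\le\rho_G+C\Delta(\rho_G,\alpha).
\]
\end{proposition}
\begin{proof}
We use the event and notation of the proof of Theorem \ref{dict}, with $j_0$ minimizing $\rho(x_j)$. Here $E\le C\lambda^2\alpha$. Put $\rho=\rho(x_{j_0})$, $\nu=\sigma+\sigma^2+\rho$, $f^*=f_{\R^n}$ and $X=R(f_1)-R(f_0)\ge0$.

Lemma \ref{dev} gives $X\le C(\|f_1-f_0\|_P\sqrt E+E)$. Lemma \ref{pyth} for $V=\R^n$ gives $\|f_1-f_0\|_P\le2\|f_0-f^*\|_P+\sqrt X$. Hence
\[
X\le C\big(\|f_0-f^*\|_P\sqrt E+E\big).
\]
By concavity of the sine and \eqref{S},
\[
\rho^2=(1+\sigma^2)\int_{\Psi(0)}^{\Psi(\rho)}\sin t\,dt\ge\frac\nu6\big(\Psi(\rho)-\Psi(0)\big).
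\]
Thus $\|f_0-f^*\|_P^2\le C\lambda^2\rho^2/\nu$, read as $0$ when $\rho=0$. Apply Lemma \ref{convert} with $\beta=C(\rho\sqrt{\alpha/\nu}+\alpha)$. Since $\rho\le\nu$, this gives
\[
\err(\hat x_1)^2\le\rho^2+C\big(\rho\,\Delta(\rho,\alpha)+\Delta^2(\rho,\alpha)\big),
\]
so $\err(\hat x_1)\le\rho+C\Delta(\rho,\alpha)$.

As in the proof of Theorem \ref{main}, $\rho\le\rho_G+2(1+\sigma^2)\alpha$ and $\Delta(\rho,\alpha)\le C\Delta(\rho_G,\alpha)$. We may assume $\Delta(\rho_G,\alpha)\le1$, and then $(1+\sigma^2)\alpha\le2\Delta(\rho_G,\alpha)$.
\end{proof}

\section{Lower Bounds}
In this section $\Sigma=I$. A decoder is any function of $(A,y)$, possibly randomized. It may depend on $G$ and on all the parameters fixed in the following theorem.

\begin{theorem}\label{lower}
There are absolute constants $C,c_1>0$ with the following property. Let $Lr\ge1$, $\sigma\ge0$, $\lambda\in(0,1]$, $\rho\in[0,1]$ and $c^2m\ge H$. In each case below there is an $L$-Lipschitz $G:\mathcal B_2^k(r)\to\mathcal S^{n-1}$ such that every decoder of the stated kind obeys the stated bound with probability at least $3/4$, for some signal with $\rho_G\le\rho$ and some noise level in $[\sigma/2,\sigma]$.
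\begin{itemize}
\item[(a)] If $n\ge Cm(1+\rho m/k)$ and the decoder is arbitrary, then
\[
\err(\hat x)^2\ge\rho_G^2+c_1\Delta^2\Big(\rho,\frac{H}{\lambda^2m}\Big).
\]
\item[(b)] If $n\ge Cm$ and the decoder returns a multiple of some $G(\hat z)$, then
\[
\err(\hat x)\ge\rho_G+c_1\Delta\Big(\rho,\frac{k\log(e+Lr)}{\lambda^2m}\Big).
\]
\end{itemize}
\end{theorem}

We first bound the information carried by one bit. The bound remains valid without noise or flips. Write $\mathsf h$ for Shannon entropy in nats.

\begin{lemma}\label{info}
Let $T\sim\mathcal N(0,\beta^2)$ with $\beta\ge1$, let $g,\zeta$ be standard normal, and let $\eta$ be a random sign with mean $\lambda$, all independent. For $d>0$, $s\ge0$ and $Y=\eta\sign(T+dg+s\zeta)$,
\[
\mathsf h(Y\mid T)-\mathsf h(Y\mid T,g)\le\frac{C\lambda^2d^2}{s+s^2+d}.
\]
\end{lemma}
\begin{proof}
A random sign with mean $v$ has entropy $\log2-\iota(v)$, where $\iota(0)=0$ and $\iota'=\operatorname{artanh}$. Put $\mathcal I(t)=\E\,\iota(\lambda\psi_1(tg))$, extended continuously to $t=\infty$. The left side equals $\mathcal I(t_2)-\mathcal I(t_1)$, with $t_1=\beta/\sqrt{s^2+d^2}$ and $t_2=\sqrt{\beta^2+d^2}/s$.

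By convexity of $\operatorname{artanh}$ on $[0,1)$ and the standard Gaussian tail estimate,
\[
|\operatorname{artanh}(\lambda\psi_1(x))|\le\frac\lambda2\Big|\log\frac{\Phi(x)}{\Phi(-x)}\Big|\le C\lambda(|x|+x^2).
\]
Since $\psi_1'(x)=\sqrt{2/\pi}\,e^{-x^2/2}$, it follows that
\[
\mathcal I'(t)=\lambda\,\E\big[g\,\psi_1'(tg)\operatorname{artanh}(\lambda\psi_1(tg))\big]\le C\lambda^2t\,\E\big[g^2e^{-t^2g^2/4}\big]\le\frac{C\lambda^2t}{(1+t^2)^{3/2}} .
\]
Integration gives
\[
\mathcal I(t_2)-\mathcal I(t_1)\le C\lambda^2\frac{\sqrt{s^2+d^2}-s}{\sqrt{\beta^2+d^2+s^2}}\le\frac{C\lambda^2d^2}{\sqrt{(s^2+d^2)(1+s^2)}} .
\]
The last denominator is at least $\max\{s,s^2,d\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $H_0=H$ in case (a), and $H_0=k\log(e+Lr)\le H$ in case (b). Put $\alpha_0=H_0/(\lambda^2m)$ and $\Delta=\Delta(\rho,\alpha_0)$. For a small absolute constant $\gamma>0$ set
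\[
d=\gamma\Delta,\qquad b=\begin{cases}d&\text{in case (a)},\\ d+\gamma\rho&\text{in case (b)},\end{cases}\qquad N=\lceil e^{9+H_0/4}\rceil .
\]
The constant in the conditions on $n$ is chosen after $\gamma$. Let $X=c^2m/H\ge1$. Then $(1+\sigma^2)\alpha_0\le2/(\pi X)$, so
\[
\Delta^2\le(\sigma+\sigma^2+2)\alpha_0\le2/X\qquad\text{and}\qquad d\le b\le3\gamma .
\]

\emph{Step 1: the generator.} Let $r_0=\pi b/(2L)$. By volume comparison, $\mathcal B_2^k(r)$ contains at least $(Lr/(\pi b))^k$ points at mutual distance at least $2r_0$. We check that this number is at least $e^{10+H_0/4}\ge N$ when $\gamma$ is small. In case (b) this follows from $b\le3\gamma$ and $e+Lr\le4Lr$. In case (a), $h=H/k\ge1$ satisfies
\[
h=\log(e+LrXh)\le\log(4LrX)+h/2 .
\]
So $e^{h/4}\le2Lr\sqrt X$, while $Lr/(\pi b)\ge Lr\sqrt X/(\sqrt2\pi\gamma)$. Fix such points $z_1,\dots,z_N$.

Decompose $\R^n=\R e_0\oplus\R e_1\oplus W\oplus W'$ orthogonally, with unit vectors $e_0,e_1$. Here $W$ contains unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\frac14$ for $i\ne j$. Random sign vectors and Hoeffding's inequality show that $\dim W\le C\log N\le Cm$ suffices. We can therefore take $n':=\dim W'\ge n/2$.

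On the open ball of radius $r_0$ about $z_j$ define
\[
U(z)=e_1\cos\theta(z)+v_j\sin\theta(z),\qquad\theta(z)=\frac\pi2\Big(1-\frac{\|z-z_j\|}{r_0}\Big).
\]
These balls are disjoint, and we set $U=e_1$ outside them. The map $U$ is continuous and is $\pi/(2r_0)$-Lipschitz on each ball, hence everywhere. Consequently
\[
G(z)=\frac{e_0+bU(z)}{\sqrt{1+b^2}}
\]
is $L$-Lipschitz with values in $\mathcal S^{n-1}$.

\emph{Step 2: a random signal.} Let $J$ be uniform on $\{1,\dots,N\}$, $\xi\sim\mathcal N(0,I_{W'}/n')$ and $\zeta\sim\mathcal N(0,I_m)$, independent of each other and of $A,\eta$. Put
\[
w_j=e_0+dv_j,\qquad w=w_J+\tfrac\rho4\xi,\qquad x^*=w/\|w\|,\qquad y=\eta\odot\sign(Aw+\sigma\zeta).
\]
Given $(J,\xi)$, this is model \eqref{model} with noise level $\sigma/\|w\|$. With probability at least $0.99$ we have $\|\xi\|\le2$. In that case $1\le\|w\|^2\le2$, so the noise level lies in $[\sigma/2,\sigma]$. Moreover, comparison with $G(z_J)$ gives
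\begin{equation}\label{rhoG}
\|w\|^2\rho_G^2\le(b-d)^2+\tfrac{\rho^2}{16}\|\xi\|^2\le\rho^2 .
\end{equation}

\emph{Step 3: $J$ cannot be identified.} Let $B$ be the $m\times n'$ block of $A$ acting on $W'$. Since $n'\ge Cm$, the standard bound on the least singular value of a Gaussian matrix gives $BB^T\succeq n'I/4$ with probability at least $0.99$. Condition on such a $B$.

The Gaussian vector $\frac\rho4B\xi+\sigma\zeta$ then has covariance at least $s^2I$, where $s^2=\sigma^2+\rho^2/64$. Without changing the law of $(J,A,y)$, we may replace it by $\omega+s\zeta'$. Here $\omega$ is centered Gaussian, $\zeta'$ is standard Gaussian, and both are independent of each other and of the remaining variables. Thus
\[
y_i=\eta_i\sign(T_i+d\,a_i^Tv_J+s\zeta_i'),\qquad T_i=a_i^Te_0+\omega_i .
\]
The variable $T_i$ is centered Gaussian with variance at least one, and it is independent of $a_i^Tv_J\sim\mathcal N(0,1)$.

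The index $J$ is independent of $(A,\omega)$, and the $y_i$ are independent given $(A,\omega,J)$. By subadditivity of entropy and Lemma \ref{info}, the mutual information satisfies
\[
I(J;A,\omega,y)\le\sum_{i=1}^m\big[\mathsf h(y_i\mid T_i)-\mathsf h(y_i\mid T_i,a_i^Tv_J)\big]\le\frac{Cm\lambda^2d^2}{s+s^2+d}\le C\gamma H_0 .
\]
The last step uses $s+s^2+d\ge\gamma(\sigma+\sigma^2+\rho+\alpha_0)$, which holds for $\gamma\le1/16$ because $d\ge\gamma\alpha_0$. By Fano's inequality, any estimator $\hat J$ equals $J$ with conditional probability at most $(C\gamma H_0+\log2)/\log N\le0.1$. Removing the conditioning, $\Pp[\hat J=J]\le0.11$.

\emph{Step 4: case (a).} Write $\hat x=p+p'$ with $p\perp W'$ and $p'\in W'$. Let $v=p'/\|p'\|$, or $v=0$ if $p'=0$. Minimizing separately over the two components gives
\[
\|w\|^2\err(\hat x)^2\ge\dist(w_J,\R p)^2+\tfrac{\rho^2}{16}\big(\|\xi\|^2-\langle\xi,v\rangle^2\big).
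\]
Together with \eqref{rhoG} and $b=d$, this yields
\begin{equation}\label{excess}
\|w\|^2\big(\err(\hat x)^2-\rho_G^2\big)\ge\dist(w_J,\R p)^2-\tfrac{\rho^2}{16}\langle\xi,v\rangle^2 .
\end{equation}

Consider the first term. For $i\ne j$, the cosine of the angle between $w_i$ and $w_j$ lies in $(0,(1+d^2/4)/(1+d^2)]$. Its squared sine is therefore at least $\frac34d^2/(1+d^2)$. The sine of the angle is a metric on lines, so
\[
\dist(w_i,\R p)+\dist(w_j,\R p)\ge\sqrt3\,d/2,
\]
which also holds for $p=0$. Hence at most one $j$ has $\dist(w_j,\R p)<d/3$. Let $\hat J$ be this index if it exists, and $1$ otherwise. When $\hat J\ne J$, the first term on the right of \eqref{excess} is at least $d^2/9$.

For the second term, let $P$ project onto the row space of $B$. The data depend on $\xi$ only through $P\xi$. Given $(A,J,\eta,\zeta,P\xi)$ and the decoder's randomness, $\xi-P\xi$ is centered with covariance at most $I/n'$. Hence
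\[
\E\langle\xi,v\rangle^2\le\E\|P\xi\|^2+1/n'\le(m+1)/n'\le4m/n .
\]
By Markov's inequality, with probability at least $0.99$,
\[
\tfrac{\rho^2}{16}\langle\xi,v\rangle^2\le25\rho^2m/n\le d^2/18 .
\]
Here we used $d^2\ge\gamma^2\rho k/m$ and $n\ge C\rho m^2/k$. Altogether, with probability at least $0.87$ we have both $\|\xi\|\le2$ and $\err(\hat x)^2-\rho_G^2\ge d^2/36$.

\emph{Step 5: case (b).} Let $\hat J$ be the index of the ball containing $\hat z$, or $1$ if there is none. For every $z$,
\[
\langle G(z),x^*\rangle^2=\frac{(1+bd\langle U(z),v_J\rangle)^2}{(1+b^2)\|w\|^2}.
\]
We have $\langle U(z_J),v_J\rangle=1$, whereas $|\langle U(\hat z),v_J\rangle|\le\frac14$ if $\hat J\ne J$. So with probability at least $0.88$ we have both $\|\xi\|\le2$ and
\[
\err(\hat x)^2-\rho_G^2\ge\frac{(1+bd)^2-(1+bd/4)^2}{4}\ge\frac38bd=\frac38\gamma^2(\rho+\Delta)\Delta .
\]
Since $\rho_G\le\rho$, this implies $\err(\hat x)\ge\rho_G+\gamma^2\Delta/36$.

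In either case, averaging yields a value of $(J,\xi)$ with $\|\xi\|\le2$ for which the bound holds with conditional probability at least $3/4$. The theorem follows with $c_1=\gamma^2/36$.
\end{proof}

Take $u=\log(4m)$ in Theorem \ref{main}. Since $\log m=\log(c^2m/k)+\log k+2\log(1/c)$, we have $u\le CH$ whenever $Lr\ge1$ and $c\ge e^{-H}$. Under this condition, Theorems \ref{main} and \ref{lower}(a) agree up to absolute constants, simultaneously in $m,k,L,r,\sigma,q$ and $\rho$. The case $\sigma=\rho=0$, $q=1$ shows that the logarithmic factor in the upper bound of \cite{LGTS} is necessary for Gaussian matrices.

If moreover $m/k$ is bounded by a fixed power of $e+Lr$, then Proposition \ref{proper} and Theorem \ref{lower}(b) agree as well. For $\sigma=0$ and $\rho\ge\alpha$, the optimal worst-case excess $\err(\hat x)-\rho_G$ is then of order
\[
\alpha\quad\text{for unrestricted decoders},\qquad\sqrt{\rho\alpha}\quad\text{for decoders confined to multiples of the range.}
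\]
In particular, no refined analysis of $\hat x_{\rm ls}$ could give Theorem \ref{main}.

\section{Conclusion}
For 1-bit CS with noise, sign flips and unknown covariance, a least squares combination of two generator outputs attains the representation error with constant one and a minimax optimal dimension-free remainder. A single generator output cannot do so.

Like \eqref{source}, our guarantees concern a fixed signal and near-global solutions of nonconvex problems, and we make no claim about running time. Unlike linear least squares, our decoder uses the Gaussian form of the additive noise. The lower bound for unrestricted decoders needs $n$ at least of order $m+\rho m^2/k$. In smaller dimension a decoder may learn part of the component that the generator misses, and we leave the optimal remainder in that regime open.

\end{document}
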